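# ATC: AFFINE TRANSPORT COMPRESSION WITH POLYNOMIAL-TIME GUARANTEES AT ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured compression seeks the smallest depth and width that preserve the accuracy of a trained network. Existing penalty-based guarantees for finding this structure are asymptotic and concern global minimizers of nonconvex objectives. In this paper, we propose **A**ffine **T**ransport **C**ompression (ATC) and prove that it finds the structure in polynomial time. Suppose that the regression function is a residual ReLU network of unknown depth and widths, whose residual stream is no wider than its input and output. Given *any* pre-trained model with sufficiently small inverse-polynomial excess risk, ATC returns a network with exactly the true depth, exactly the true width in every layer, and accurate weights. The guarantee requires a conditioning bound, margin conditions and a small random perturbation of the biases. The degrees of all polynomials are absolute constants, independent of the true depth and of the pre-trained architecture. We also prove that, for almost all parameters, no equivalent residual network with the same stream has fewer filters. If the network is injective, the minimal architecture is unique.

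## 1 INTRODUCTION

Deep networks are usually trained with more layers and filters than their task needs. Removing the excess lowers the cost of inference, and the gain is largest when depth and width are reduced together.

The paper *AMSC: Adaptive Multi-dimensional Structured Compression with Theoretical Guarantees*, cited below as AMSC, treats this as a selection problem. It starts from a pre-trained model, penalizes layers and filters, and states that the penalized minimizer has the minimal structure as the sample size tends to infinity. It also reports that different initial architectures are compressed to similar networks.

That analysis assumes that the penalty ranks optimal networks in the same order as their depth and width. It gives no finite-sample threshold, and no method for computing the global minimizer. Two questions therefore remain:

(1) Does a deep residual network have an intrinsic minimal architecture, determined by its function alone?

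(2) Can that architecture be found exactly, in polynomial time, from a model that is only polynomially accurate?

In this paper, we answer both questions for residual ReLU networks whose stream is no wider than the input and output. The main obstacle is depth. The natural approach estimates the first layer, removes it, and repeats. Each repetition may multiply the error by a polynomial factor, so the required accuracy becomes exponential in the depth.

ATC avoids this recursion. When an input crosses the switching surface of one filter, all later layers act by the same affine map on both sides. They cancel from the *ratio* of the two affine pieces of the network. Every hidden layer can then be reconstructed as an ordered product of such ratios, each measured directly on the pre-trained model. One stage passes only discrete labels to the next, so numerical errors do not compound. The main contributions are as follows:

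(i) We prove that ATC recovers the depth, all widths and the weights in polynomial time, at any depth and from any sufficiently accurate pre-trained model (Theorem 4.1). To our knowledge, this is the first such guarantee for ReLU networks of unbounded depth.

(ii) We prove that the recovered structure has the fewest filters for almost all parameters, and is the unique such structure in the injective case (Theorem 4.2). Competitors may have any depth, widths and weights.

(iii) We verify the assumptions for almost every injective network, and with polynomial constants for explicit families of arbitrary depth and width (Section 5).

## 2 RELATED WORKS

**Structure selection.** Wen et al. (2016) apply group penalties to filters and layers, and AMSC adds adaptive weights. Ho & Dinh (2021) prove consistent width selection for tanh networks with one hidden layer, and list deep networks and depth selection as open directions. Sun et al. (2022) obtain Bayesian structure selection under an identifiability condition. These results do not provide polynomial-time selection. Wang et al. (2026) bound the width needed for approximate compression, without identifying a minimal architecture. Boix-Adserà (2024) develops the idea that access to a trained model can make a learning problem easier.

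**Recovery from queries.** This is the closest line of work. Rolnick & Kording (2020) distinguish layers by whether their switching surfaces are flat or bent, and our labelling test uses their idea. Carlini et al. (2020) and Canales-Martínez et al. (2024) extract weights layer by layer from jumps of derivatives, using high-precision queries to a known architecture. Rigorous polynomial-time results cover one hidden layer (Chen et al., 2021), where gradients are compared along a random line, and two hidden layers (Daniely & Granot, 2023). Both query the target itself. We allow unbounded depth and query only an $L^2$ approximation. Our use of random biases to count switches along a curve follows Hanin & Rolnick (2019).

**Identifiability.** Phuong & Lampert (2020) study identifiability among generic ReLU networks. Grillo & Montúfar (2026) pass from generic to arbitrary competitors by a dimension argument, and the proof of Theorem 4.2 uses the same principle. Dahlgren et al. (2026) treat residual networks with polynomial activations.

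## 3 AFFINE TRANSPORT COMPRESSION

Let $\sigma(t)=\max(t,0)$. A residual network consists of an affine stem $x\mapsto z_0\in\mathbb R^d$, layers

$$z_l=z_{l-1}+h_l(z_{l-1}),\qquad h_l(z)=\sum_{j\in I_l}v_j\,\sigma(w_j\cdot z+b_j),\qquad 1\le l\le L,\tag{1}$$

and an affine head $z_L\mapsto f(x)\in\mathbb R^q$, where $q\ge d$. We take $x\in\mathbb R^d$. Wider inputs are handled at the end of Appendix A.1.

As in AMSC, the units are called filters and empty layers are discarded. The widths are $m_l=|I_l|$, and $N=\sum_l m_l$. We normalize $|w_j|=1$ unless stated otherwise. For $j\in I_l$, write $p_j(x)=w_j\cdot z_{l-1}(x)+b_j$ and call $\mathbf 1\{p_j(x)>0\}$ its *gate*. Freezing the gates at their values at $x$ turns each map in the network into an affine map, called its *piece* at $x$.

**Normal form.** Fix a base point $x_0$ at which no $p_j$ vanishes and the piece $A_0$ of $f$ is injective. Let $Z_k$ be the piece of $z_k$ there, and put $y_k=Z_k^{-1}\circ z_k$. Then

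$$y_0=x,\qquad y_{k+1}=y_k+\sum_{j\in I_{k+1}}\tilde v_j\,\sigma(\varphi_j(y_k)),\qquad f=A_0(y_L),\tag{2}$$

where each $\varphi_j$ is affine, has unit gradient, and is negative at $x_0$. This network has the same architecture as (1). It is the network that ATC estimates.

**Transport.** Consider points $x_0,x_1,\dots$ such that consecutive points differ in at most one gate. Step $r$ is a *switch* of $j$ if gate $j$ differs at $x_{r-1}$ and $x_r$. Let $A_r$ and $T_{k,r}$ be the pieces of $f$ and $y_k$ at $x_r$, and suppose every $A_r$ is injective.

For $A(x)=Jx+c$, put $A^\dagger(y)=(J^\top J)^{-1}J^\top(y-c)$. Define the ratios $R_r=A_{r-1}^\dagger\circ A_r$. If $r_1<\dots<r_n\le r$ are the switches up to step $r$ that belong to layers $1,\dots,k$, then

$$T_{k,r}=R_{r_1}\circ\cdots\circ R_{r_n}.\tag{3}$$

Next, let $r$ be a switch of a filter $j$ above layer $k$. Freeze the intervening gates, express $p_j$ as an affine function of $y_k$, and normalize its gradient. We call the result the *tangent form* $\varphi_{k,r}$. It satisfies

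$$(A_r-A_{r-1})\circ T_{k,r}^{-1}=a\,\varphi_{k,r}\qquad\text{for some }a\in\mathbb R^q.\tag{4}$$

For $j\in I_{k+1}$, the tangent form is $\pm\varphi_j$ at every switch of $j$. At the first such switch,

$$(T_{k+1,r}-T_{k+1,r-1})\circ T_{k,r}^{-1}=\tilde v_j\,\varphi_j.\tag{5}$$

Lemma A.1 proves (2)–(5). The *distance* between two forms is the Euclidean distance between their coefficient vectors, minimized over sign.

**Inputs.** We assume

$$X=\Psi(\zeta)=G(\xi)+s\xi',$$

where $\zeta=(\xi,\xi')$ is standard Gaussian, $G$ is a known Lipschitz map, and $s>0$ is known. This covers Gaussian inputs and Lipschitz generative models with added noise. For independent $\zeta,\zeta'$, a *random arc* is the curve

$$t\mapsto\Psi\big(\cos(\pi t/2)\,\zeta+\sin(\pi t/2)\,\zeta'\big),\qquad 0\le t\le1.$$

Each of its points has the law of $X$. A model with small risk is therefore accurate at most points of the arc.

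---

**Algorithm 1:** Affine Transport Compression

**Require:** A pre-trained model $\hat f$ and parameters $\alpha,\Lambda,\tau$. Set $M=\Lambda^4$ and $\delta=\Lambda^{-a_1}$, where $a_1$ is an absolute constant.

1. Draw independent $\zeta_0,\dots,\zeta_M$ and join consecutive *vertices* $\Psi(\zeta_i)$ by arcs. Sample this path at time step $\tau$ to obtain $x_0,\dots,x_{M/\tau}$.
2. Let $\hat A_r$ be the affine map agreeing with $\hat f$ at $x_r$ and at $x_r+\tau^2e_i$, $1\le i\le d$. Declare $r$ a switch if the linear parts of $\hat A_r$ and $\hat A_{r-1}$ differ by more than $\delta$ in norm.
3. For $k=0,1,\dots$, while unlabelled switches remain:
   - Compute $\hat T_{k,r}$ from (3), using the switches already labelled. Put $\hat y_r=\hat T_{k,r}(x_r)$.
   - For each unlabelled switch $r$, estimate the left side of (4). Let $\hat\varphi_r$ be its coordinate with the largest gradient, normalized. Two unlabelled switches *match* if their forms are within distance $\delta/2$.
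   - Give label $k+1$, simultaneously, to all unlabelled $r$ that pass both tests below. Abort if none passes.
     - **(T1)** Each of $\hat\varphi_r(\hat y)>\delta$ and $\hat\varphi_r(\hat y)<-\delta$ holds at a fraction at least $\alpha/2$ of the vertices.
     - **(T2)** Between any two grid points satisfying these opposite inequalities, there is a switch matching $r$.
4. Create one filter in layer $l$ for each matching class with label $l$. Orient its form to be negative at $x_0$, and compute its output weight from (5).
5. **Return** the resulting network $\tilde f$ of the form (2), with head $\hat A_0$.

---

## 4 EXACT ARCHITECTURE SELECTION

Let $0<\alpha\le1/2$. Throughout, $\Lambda$ is an integer upper bound on

$$d,\quad q,\quad N,\quad \dim\xi,\quad \operatorname{Lip}(G),\quad |G(0)|,\quad s,\quad 1/s,\quad 1/\alpha.$$

The following assumptions concern the target $f$. Nothing is assumed about the architecture or weights of $\hat f$.

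**Assumption 4.1.** *Every composition of consecutive maps among the stem, layers and head is $\Lambda$-Lipschitz. On every linear region, the Jacobian of $f$ has $d$-th singular value at least $1/\Lambda$.*

This is a conditioning bound. It requires neither small residual branches nor global injectivity.

**Assumption 4.2.** *Every filter has $|v_j|\ge1/\Lambda$, and $p_j(X)$ takes each sign with probability at least $\alpha$.*

This is the analogue of a minimum-signal condition in variable selection.

An affine function $\varphi$ with unit gradient is *balanced at layer $k$* if $\varphi(z_k(X))$ takes each sign with probability at least $\alpha/4$. A sub-arc *crosses* $\varphi$ if $\varphi(z_k)$ takes values below $-1/\Lambda$ and above $1/\Lambda$ on it.

**Assumption 4.3.** *For every $j\in I_l$, every $0\le k\le l-2$ and every $\varphi$ balanced at layer $k$, at least one of the following holds.*

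*(a) With probability at least $1/\Lambda$, a random arc has a sub-arc that crosses $\varphi$ while gate $j$ is constant.*

*(b) Some $i\in I_{l-1}$ satisfies $|w_j\cdot v_i|\ge1/\Lambda$ and has the following property. For each $c\in\{0,1\}$, with probability at least $1/\Lambda$, a random arc has a sub-arc that crosses $\varphi$ while gate $i$ equals $c$.*

This is a margin condition for depth. Alternative (a) says that the switching surface of a filter does not contain a hyperplane of an earlier layer. Alternative (b) is often easier to check. Section 5 verifies each of them for a class of networks.

**Theorem 4.1.** *There are absolute constants $a_1,a_2,C,\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $\tau\le\Lambda^{-a_2}$, with $1/\tau$ an integer. Fix all parameters of $f$ except the biases $b_j$, and let these be independent with densities at most $\Lambda$. The model $\hat f$ may depend on $f$ and on training data, and the path is drawn independently of both.*

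*Outside an event of probability at most $1/\Lambda$, the following implication holds. If $f$ satisfies Assumptions 4.1–4.3 and*

$$\mathbb E_X|\hat f(X)-f(X)|^2\le\tau^{10},$$

*then Algorithm 1 returns a network with depth exactly $L$, widths exactly $m_1,\dots,m_L$, and*

$$|\tilde f(x)-f(x)|\le\Lambda^C\tau(1+|x|)\qquad\text{for all }x.$$

*Its parameters are within $\Lambda^C\tau$ of those in (2), up to permutations within layers. It uses $(d+1)(\Lambda^4/\tau+1)$ evaluations of $\hat f$ and $\operatorname{poly}(\Lambda,1/\tau)$ arithmetic operations.*

In regression with mean function $f$, the displayed expectation is the excess squared risk. Taking $\tau=\Lambda^{-a_2}$, with $a_2$ an integer, gives exact selection in polynomial time at inverse-polynomial excess risk. Any training procedure with a polynomial risk bound thus gives exact selection from polynomially many samples.

The theorem also makes precise the independence from the initial architecture that AMSC observed. Two sufficiently accurate pre-trained models are compressed to the same architecture, however different they are.

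For the next result, call a network *generic* if its unnormalized parameters are algebraically independent over $\mathbb Q$. Lebesgue-almost every network is generic.

**Theorem 4.2.** *Let $d\ge2$, and let $f$ be computed by a generic network (1) in which every $p_j$ takes both signs. Consider any other network (1) with stream dimension $d$ that computes $f$.*

*(i) It has at least $N$ filters.*

*(ii) If $f$ is injective and the other network has exactly $N$ filters, then it has depth $L$ and widths $m_1,\dots,m_L$.*

Injectivity holds, for example, when the stem and head are injective and every $h_l$ is a contraction. Since $X$ has full support, attaining the minimum risk is the same as computing $f$. Hence ATC finds the architecture with the fewest filters among all optimal networks with this stream.

AMSC first minimizes depth at a given initial width $w\ge\max_l m_l$, and then the number of filters. If $N>(L-1)w$, part (i) shows that its target is exactly $(L,N)$.

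The proofs are in Appendix A. Theorem 4.1 combines general position along the path with an induction on discrete labels. Theorem 4.2 applies the same transport identities in exact arithmetic.

## 5 VERIFICATION AND DISCUSSION

### 5.1 VERIFICATION OF THE ASSUMPTIONS

**Proposition 5.1.** *For $d\ge2$, every generic injective network satisfies Assumptions 4.1–4.3 for some $\alpha>0$ and $\Lambda<\infty$.*

The next result gives polynomial constants.

**Proposition 5.2.** *Let $X$ be standard Gaussian, the stem the identity, and the head an isometry. Let $0<\gamma\le1/2$, and suppose*

$$\sum_l\operatorname{Lip}(h_l)\le\frac1{100},\qquad |v_j|\ge\gamma,\qquad |\mathbb Ep_j(X)|\le\sqrt{\log(1/\gamma)}.$$

*Suppose also that, for each $j\in I_l$ with $l\ge2$, there are $i,i'\in I_{l-1}$ satisfying*

$$|w_j\cdot v_i|\ge\gamma,\qquad |w_j\cdot v_{i'}|\ge\gamma,\qquad |w_i\cdot w_{i'}|\le1/2.$$

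*Then Assumptions 4.1–4.3 hold with $\alpha=\gamma^{C_1}$ and every $\Lambda\ge\gamma^{-C_2}$, for absolute constants $C_1,C_2$.*

Both proofs are in Appendix B.

For an example at arbitrary depth, take $m_l\ge2$ and $d\ge C\log N$. Draw the $w_j$ uniformly from the sphere and the $b_j$ uniformly from $[-1,1]$, independently. Let $W_l$ have rows $w_j$. Choose the matrix $V_l$ of output weights as any function of $W_l$ with $\|V_l\|\|W_l\|\le1/(100L)$ and column norms at least $\gamma_0$.

Since $\|W_l\|\ge\sqrt{m_l/d}$, we have $|h_l(z)|\le(|z|+\sqrt d)/(100L)$. Thus $|\mathbb Ez_l|\le2\sqrt d$. Each $w_j$ is independent of the earlier layers. Concentration and anti-concentration on the sphere now give the hypotheses with $\gamma=\gamma_0/(Nd)^C$, with probability $1-O(1/N)$. So $\Lambda$ is polynomial in $N,d,q$ and $1/\gamma_0$.

### 5.2 LIMITATIONS

The exponents are not optimized, and we report no experiments. ATC is given an accurate model, and we do not show how to train one efficiently. The proof does not cover streams wider than the input or output, which excludes scalar outputs when $d>1$. When $N\le(L-1)w$, we do not rule out an equivalent network with fewer layers and more filters.

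## 6 CONCLUSION

We have shown that the minimal depth and widths of a well-conditioned, nondegenerate residual ReLU network can be recovered in polynomial time from any sufficiently accurate pre-trained model. Ratios of adjacent affine pieces cancel the later layers, which keeps the required accuracy polynomial at every depth. Extending this cancellation to networks with few outputs is the main remaining problem.

# A PROOF OF MAIN THEOREMS IN SECTION 4

## A.1 PROOF OF THEOREM 4.1

Write $A\lesssim B$ if $A\le\Lambda^CB$ for an absolute $C$ that does not depend on $a_1,a_2$. We choose $a_1$ first and then $a_2$ so that, in the estimates below:

- every failure probability is at most $\Lambda^{-2}$;
- every quantity shown to be $\gtrsim1$ exceeds $2\sqrt\delta$;
- every error shown to be $\lesssim\tau$ is below $\delta/10$.

There are eight failure events, so their total probability is at most $1/\Lambda$.

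**Step 1: the path.** Condition on a pair $f,\hat f$ satisfying the hypotheses. We establish four events.

**(P1)** All $|\zeta_i|\le\Lambda$.

This follows from the Gaussian tail bound in dimension at most $2\Lambda$. On this event the path has norm and speed $\lesssim1$. In particular, $|x_r-x_{r-1}|\lesssim\tau$.

**(P2)** At every query, $|\hat f-f|\le\tau^3$.

Each query has the law of $X$, possibly with $\xi'$ shifted by a vector of norm $\tau^2/s\le1$. The likelihood ratio of this shift has $L^2$ norm below $2$. By Cauchy–Schwarz, the expected error is at most $2\tau^5$. Markov's inequality and a union bound give failure probability $\lesssim\tau$.

**(P3)** For every $k$ and every open halfspace, the fraction of vertices whose image under $z_k$ lies in it is within $\alpha/4$ of its probability.

Halfspaces have VC dimension $d+1$, and there are $\Lambda^4+1$ independent vertices. The Vapnik–Chervonenkis inequality gives the claim.

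**(P4)** For all $j,k,\varphi$ in Assumption 4.3, the path contains a sub-arc as in (a), or both sub-arcs as in (b). The crossing margin is reduced to $1/(2\Lambda)$.

To see this, write $\varphi(z)=u\cdot(z-z_k(0))+c$. Since $\mathbb P(|\zeta|>\Lambda)<\alpha/4$, balance forces $|c|\lesssim1$. The balanced functions therefore have a subset of size $\exp(O(\Lambda\log\Lambda))$ that approximates all of them within $1/(2\Lambda)$ on every path satisfying (P1). The path contains $\lfloor M/2\rfloor$ independent arcs. For a given member of the subset, each required event is missed with probability at most $\exp(-\lfloor M/2\rfloor/\Lambda)$. A union bound proves (P4).

**Step 2: general position.** Now fix a path satisfying (P1), and use the randomness of the biases. In this step, we bound the probability that Assumption 4.1 holds and a stated event fails.

For fixed $x$, the variable $p_j(x)$ is $b_j$ plus a function of biases in earlier layers. Successive conditioning gives, for $i\ne j$,

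$$\mathbb P(|p_j(x)|\le t)\le2\Lambda t,\qquad \mathbb P(|p_i(x)|\le t,\ |p_j(x)|\le t)\le(2\Lambda t)^2.\tag{6}$$

Under Assumption 4.1, a change of gate $j$ at step $r$ implies $|p_j(x_r)|\lesssim\tau$. There are $M/\tau$ steps. We obtain the following events.

**(B1)** All $|p_j(x_r)|>\Lambda\tau^2$, and $|p_j|>\sqrt\delta$ at every vertex. The failure probability is $\lesssim\tau+\sqrt\delta$.

**(B2)** Every step changes at most one gate. By the second bound in (6), the failure probability is $\lesssim\tau$.

**(B3)** There are at most $K$ gate changes, for a deterministic $K\lesssim1$. Indeed, by (6), the expected number of pairs $(j,r)$ with $|p_j(x_r)|\lesssim\tau$ is $\lesssim1$. Markov's inequality applies.

Assumption 4.1 also shows that, at points satisfying (B1), the Jacobian of every $z_k$ has singular values in $[\Lambda^{-2},\Lambda]$. Consequently, the gradient of a tangent form before normalization has norm both $\lesssim1$ and $\gtrsim1$.

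**(B4)** Let $r,r'$ be switches of filters $j,j'$ above layer $k$. Their tangent forms are more than $\delta$ apart in each of these cases:

1. $j\ne j'$;
2. $j=j'\in I_l$ with $l\ge k+2$, and some $i\in I_{l-1}$ with $|w_j\cdot v_i|\ge1/\Lambda$ has different gates at $x_r$ and $x_{r'}$.

For case 1, assume that $j'$ is not in an earlier layer than $j$. Condition on all biases except $b_{j'}$. This determines the coordinates $y_k$ and all gates below the layer of $j'$ along the grid. Unless (B3) fails, these gates show at most $K+1$ patterns.

Each pattern defines affine forms for $p_j$ and $p_{j'}$, whose gradients do not depend on $b_{j'}$. Discard forms whose gradients violate the bounds above. The remaining normalized forms of $p_j$ are fixed. The constant term of each normalized form of $p_{j'}$ is affine in $b_{j'}$, with slope $\gtrsim1$. A given pair is thus within distance $\delta$ with probability $\lesssim\delta$. Sum over the pairs of patterns and over $k,j,j'$.

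For case 2, condition on all biases except $b_i$. This determines $y_k$ and all gates below layer $l$ other than gate $i$. Again, there are at most $K+1$ patterns. Complete each with gate $i$ off and with gate $i$ on, and discard forms as before. A form with gate $i$ off does not involve $b_i$. With gate $i$ on, its gradient does not involve $b_i$, and its normalized constant term has slope of magnitude $\gtrsim|w_j\cdot v_i|\gtrsim1$. The same union bound applies.

Thus (B4) adds failure probability $\lesssim\delta$. From now on, assume the hypotheses and all eight events.

**Step 3: errors do not compound.** By (B1), $f$ is affine on the ball of radius $\tau^2$ about each $x_r$. Hence (P2) gives

$$\|\hat A_r-A_r\|\lesssim\tau.\tag{7}$$

Here and below, affine maps are identified with their matrices in homogeneous coordinates.

At a step without a switch, $A_r=A_{r-1}$. At a switch of $j\in I_l$, the linear parts differ by

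$$\pm S\,v_jw_j^\top B,$$

where $B$ is the Jacobian of $z_{l-1}$ and $S$ is that of the part after layer $l$. Both have smallest singular value at least $\Lambda^{-2}$. The difference therefore has norm $\gtrsim1$, so Algorithm 1 detects exactly the true switches. By (7) and Assumption 4.1, also $\|\hat R_r-R_r\|\lesssim\tau$.

Suppose the labelled switches are exactly those of layers $1,\dots,k$. The product (3) has at most $K$ factors. Every product of consecutive factors equals $T_{k,r}^{-1}\circ T_{k,r'}$ for some $r,r'$, and so has norm $\lesssim1$. Lemma A.2 gives

$$\|\hat T_{k,r}-T_{k,r}\|\lesssim\tau.\tag{8}$$

The exponent hidden in (8) does not depend on $k$. Indeed, the estimate uses only (7) and the correctness of the labels.

The inverses satisfy the same bound. By (4), so do the tangent forms, up to sign, and their values along the grid:

$$\|\hat\varphi_r-\varphi_{k,r}\|\lesssim\tau,\qquad |\hat\varphi_r(\hat y_{r'})-\varphi_{k,r}(y_k(x_{r'}))|\lesssim\tau.\tag{9}$$

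**Step 4: the labels are correct.** We use induction on $k$. For $k=0$, no switch is labelled, as required. Assume that the labelled switches are exactly those of the first $k$ layers, so that (9) holds.

First let $r$ be a switch of $j\in I_{k+1}$. All switches of $j$ have tangent form $\pm\varphi_j$, so they match $r$. No other switch matches $r$, by (B4).

By Assumption 4.2 and (P3), each sign of $p_j$ occurs at a fraction at least $3\alpha/4$ of the vertices. By (B1), $|\varphi_j(y_k)|>2\delta$ at these vertices. Hence (T1) holds. If $\hat\varphi_r(\hat y)$ is above $\delta$ at one grid point and below $-\delta$ at another, then $p_j$ has opposite signs there. A switch of $j$ lies between them, so (T2) holds.

Now let $r$ be a switch of $j\in I_l$, where $l\ge k+2$, and suppose it passes (T1). By (9) and (P3), $\varphi_{k,r}(y_k)$ is a positive multiple of a function balanced at layer $k$. The multiplier is $\gtrsim1$.

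Apply (P4) to that function. In case (a), choose the sub-arc on which gate $j$ is constant. In case (b), choose the sub-arc on which gate $i$ differs from its value at $x_r$. On the chosen sub-arc, $\varphi_{k,r}(y_k)$ takes values of both signs and of magnitude $\gtrsim1$. It is $\lesssim1$-Lipschitz in time. The sub-arc therefore contains grid points with estimated values above $\delta$ and below $-\delta$.

No switch between these points matches $r$. Case 1 of (B4) excludes switches of other filters. In case (a), there is no switch of $j$. In case (b), case 2 of (B4) excludes the switches of $j$. Hence (T2) fails.

This completes the induction. Every filter switches at least once, by Assumption 4.2 and (P3). The algorithm therefore stops after exactly $L$ stages, with exactly $m_l$ classes carrying label $l$.

**Step 5: the weights.** The point $x_0$ is a vertex, so all forms are oriented correctly. Applying the linear part of (5) to $\nabla\varphi_j$ gives $\tilde v_j$. By (7)–(9), all parameters of (2) are estimated within $\lesssim\tau$.

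Let $g_l$ and $\hat g_l$ be the true and estimated layers of (2). Then

$$|\hat g_l(y)-g_l(y)|\lesssim\tau(1+|y|).$$

Compositions of consecutive true layers are $\lesssim1$-Lipschitz. Write $\bar y_l(x)$ for the hidden states of $\tilde f$. Replacing the layers one at a time gives

$$|\bar y_l(x)-y_l(x)|\lesssim\tau\sum_{k<l}(1+|\bar y_k(x)|).$$

Let $e=\max_l|\bar y_l(x)-y_l(x)|$. Since $L\le\Lambda$ and $|y_k(x)|\lesssim1+|x|$, we obtain $e\lesssim\tau(1+|x|+e)$. Absorbing the last term and applying the head proves the error bound.

The number of queries is given by the algorithm. Each completed stage labels at least one of at most $M/\tau$ switches, so the running time is polynomial. ∎

**Wider inputs.** Suppose $x\in\mathbb R^p$, where $d<p\le\Lambda$ and $d$ is unknown. Probe in all $p$ coordinate directions. Steps 1 and 2 and estimate (7) are unchanged, working on the row space of the stem where inverses are needed.

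The linear part of $A_0$ has exactly $d$ nonzero singular values, each at least $1/\Lambda$. Thresholding those of $\hat A_0$ at $1/(2\Lambda)$ recovers $d$. The corresponding right singular vectors give a matrix $\hat Q$ within $\lesssim\tau$ of an orthonormal basis $Q$ of that row space. Replace $x_r$ by $\hat Q^\top x_r$ and $\hat A_r$ by $\hat A_r\circ\hat Q$. These are within $\lesssim\tau$ of their exact counterparts, and distances between forms do not depend on the choice of $Q$. Steps 3–5 apply, and the output has stem $\hat Q^\top$.

## A.2 PROOF OF THEOREM 4.2

Competitor filters with $w_j=0$ are constants. Absorb them into later biases and the head, which only lowers the filter count.

By genericity, every piece of $f$ is injective. Hence the hidden Jacobians of both networks are invertible on open linear regions, and no preactivation vanishes on an open set. Translating the input by a rational vector preserves genericity. We may therefore assume that no preactivation of either network vanishes at $0$.

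Put both networks in the form (2) with $x_0=0$. Rescale each filter so that

$$\varphi_j(y)=\tilde w_j\cdot y-1.$$

A network with $N$ filters now has $q(d+1)+2dN$ parameters.

**Step 1: the normal form of the target is generic.** Let $B_k$ be the linear part of $Z_k$. For $j\in I_{k+1}$,

$$\tilde w_j=-\frac{B_k^\top w_j}{p_j(0)},\qquad \tilde v_j=|p_j(0)|B_{k+1}^{-1}v_j,\qquad B_{k+1}^{-1}B_k=I+\sum_{i\in I_{k+1}:\,p_i(0)>0}\tilde v_i\tilde w_i^\top.$$

Given the signs of the $p_j(0)$, these identities recover the original parameters rationally, layer by layer, from the normal form, the stem and the $N$ numbers $p_j(0)$. The two lists have the same length. The second list is therefore algebraically independent.

**Step 2: the number of filters.** Let $\mathbb K_f$ be the field generated by the coefficients of all affine maps that agree with $f$ on some open set. It depends only on $f$.

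By Lemma A.3(i), a polygonal path in general position changes one gate at a time. Choose one that starts at $0$ and switches every filter. This is possible because every $p_j$ takes both signs. Its pieces $A_r$ and ratios $R_r$ have coefficients in $\mathbb K_f$.

By (3) and (5), so does every map $y\mapsto\tilde v_j(\tilde w_j\cdot y-1)$. Thus all normal-form parameters lie in $\mathbb K_f$. Its transcendence degree over $\mathbb Q$ is at least $q(d+1)+2dN$.

If the competitor has $N'$ filters, its $q(d+1)+2dN'$ normal-form parameters generate a field containing $\mathbb K_f$. Hence $N'\ge N$, proving (i). If $N'=N$, these parameters are also algebraically independent.

**Step 3: uniqueness.** Suppose that $N'=N$ and $f$ is injective. Lemma A.3 applies to both normal forms.

A generic point on a first-layer hyperplane is a switch of one filter, so $f$ is not locally affine there. Conversely, $f$ is locally affine wherever no preactivation vanishes. By Lemma A.3(ii), the first-layer hyperplanes are exactly the hyperplanes contained in the set where $f$ is not locally affine. The two networks thus have the same first-layer vectors $\tilde w_j$.

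Along a path in general position for both networks, the pieces of $f$ and the first-layer switches agree. Equations (3) and (5) show that the output weights agree too. So the networks share their first layer $g_1$.

This layer is injective because $f$ is. It has finitely many invertible pieces, so it is proper. Its image is closed and, by invariance of domain, open. Thus $g_1$ is a bijection. Repeat the argument with $f\circ g_1^{-1}$. Induction shows that all layers agree. ∎

## A.3 RELATED LEMMAS

**Lemma A.1.** *Identities (2)–(5) hold under the conditions of Section 3.*

*Proof.* For filters active at $x_0$, substitute $\sigma(p_j)=p_j+\sigma(-p_j)$. This gives

$$z_{k+1}=Z_{k+1}(Z_k^{-1}(z_k))+\sum_{j\in I_{k+1}}v_j\sigma(\pm p_j),$$

with every argument negative at $x_0$. Applying $Z_{k+1}^{-1}$ and normalizing proves (2).

We have $T_{k,0}=\mathrm{id}$. The map $T_{k,r}$ changes only at switches in the first $k$ layers. At such a switch, all later gates agree at both points. Therefore

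$$A_{r-1}=S\circ T_{k,r-1},\qquad A_r=S\circ T_{k,r}$$

for the same affine map $S$. It follows that $R_r=T_{k,r-1}^{-1}\circ T_{k,r}$. Telescoping proves (3).

Changing only gate $j$ adds or subtracts $v_j$ times the piece of $p_j$ in its layer. Applying the later frozen layers proves (4). At the first switch of $j$, its term in (2) changes from zero to $\tilde v_j\varphi_j$, while $T_{k,r}=T_{k,r-1}$. This proves (5). ∎

**Lemma A.2.** *Suppose that all products of consecutive matrices among $R_1,\dots,R_n$, including the empty product, have norm at most $B$. If $\|\hat R_i-R_i\|\le\eta$ and $nB\eta\le1$, then*

$$\|\hat R_1\cdots\hat R_n-R_1\cdots R_n\|\le2nB^2\eta.$$

*Proof.* Expand the product. A term with $t$ error factors has norm at most $B^{t+1}\eta^t$. The difference is at most $B((1+B\eta)^n-1)\le2nB^2\eta$. ∎

**Lemma A.3.** *Let $d\ge2$, and consider a normal form with $\varphi_j(y)=\tilde w_j\cdot y-1$ and algebraically independent parameters. For a gate pattern $\pi$ on the layers below $j$, let $T_\pi$ be their frozen composition, and put $\ell_{j,\pi}=\varphi_j\circ T_\pi$.*

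*(i) The hyperplanes $\{\ell_{j,\pi}=0\}$ are distinct for distinct pairs $(j,\pi)$.*

*(ii) Every hyperplane contained in $\bigcup_j\{p_j=0\}$ belongs to a first-layer filter. No set $\{p_j=0\}$ from a later layer contains a hyperplane.*

*Proof.* Each $T_\pi$ is invertible, since its determinant is a polynomial equal to $1$ when all output weights vanish.

Suppose $\ell_{j',\pi'}=\lambda\ell_{j,\pi}$, where $j'\ne j$ and $j'$ is not in an earlier layer than $j$. Then

$$\tilde w_{j'}\cdot y-1=\lambda\,\ell_{j,\pi}(T_{\pi'}^{-1}y).$$

The constant terms determine $\lambda$ without using $\tilde w_{j'}$. So $\tilde w_{j'}$ is rational in the other parameters, a contradiction.

Suppose instead that $j=j'$, and put $T=T_\pi\circ T_{\pi'}^{-1}$. Proportionality of $w\cdot T(y)-1$ and $w\cdot y-1$ is a polynomial condition on $w$, with coefficients depending only on earlier layers. It holds at $\tilde w_j$, hence for every $w$. Thus $T(y)$ lies on every hyperplane through $y$ that misses the origin, which forces $T=\mathrm{id}$. But different patterns give different polynomial maps: set all output weights to zero except that of one filter on which the patterns differ. Hence $\pi=\pi'$, proving (i).

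Let a hyperplane $P$ lie in $\bigcup_j\{p_j=0\}$. Whenever $p_j(y)=0$, we have $\ell_{j,\pi(y)}(y)=0$, where $\pi(y)$ is the pattern at $y$. For almost every $y\in P$, this hyperplane must equal $P$. By (i), the pair $(j,\pi(y))$ is unique and is the same for almost all $y\in P$.

If $j$ is above the first layer, every first-layer gate is therefore constant almost everywhere on $P$. So $P$ is parallel to a first-layer hyperplane. The direction of $\tilde w_j$ is then rational in earlier parameters, which is impossible for $d\ge2$. This proves both statements in (ii). ∎

# B PROOFS OF THE PROPOSITIONS IN SECTION 5

## B.1 PROOF OF PROPOSITION 5.1

There are finitely many pieces, all of rank $d$, which gives Assumption 4.1. As in Appendix A.2, every $z_k$ is a homeomorphism. Since $X$ has full support and all $v_j\ne0$, Assumption 4.2 holds. Fix its $\alpha$.

Let $j\in I_l$, $k\le l-2$, and let $\varphi$ be balanced at layer $k$. Apply Lemma A.3(ii) to the normal-form layers after $k$. It gives a point at which $\varphi(z_k)=0$ and $p_j\ne0$. A small ball about this point has constant gate $j$ and contains points with both signs of $\varphi(z_k)$.

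Some sub-arc joins two such points inside the ball. To construct it, set both $\xi$ endpoints to zero. Choose the $\xi'$ endpoints so that the arc visits the two points at times $0$ and $t_0$. As $t_0\to0$, this sub-arc converges to their line segment.

These properties persist, with a positive crossing margin, on an open set of endpoints and a neighborhood of $\varphi$. The balanced functions form a bounded set, and the argument applies to every unit-gradient function in its closure. Compactness gives a common $\Lambda$ in Assumption 4.3(a). ∎

## B.2 PROOF OF PROPOSITION 5.2

Every composition of consecutive layers has Jacobian within $e^{1/100}-1<0.02$ of the identity. This gives Assumption 4.1. It also gives $|\nabla p_j-w_j|\le0.02$.

For a standard Gaussian vector and a Borel set $E$, Cauchy–Schwarz yields

$$\mathbb P(E+u)\ge\mathbb P(E)^2e^{-|u|^2}.\tag{10}$$

Gaussian concentration gives $|p_j(X)|\le T_0$ with probability at least $1/2$, where $T_0=C\sqrt{\log(1/\gamma)}$. Shift this event by $\pm2T_0w_j$. By (10), each sign of $p_j$ has probability at least $\gamma^{C_1}$. This proves Assumption 4.2.

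Let $\varphi$ be balanced at layer $k$, with gradient $u$, and put $\psi=\varphi\circ z_k$. The lines spanned by $w_i$ and $w_{i'}$ make an angle of at least $60^\circ$. One of them, say the first, makes an angle of at least $30^\circ$ with the line spanned by $u$. There are thus vectors $a,a'$, of norm at most $2$, such that

$$u\cdot a=w_i\cdot a'=1,\qquad u\cdot a'=w_i\cdot a=0.$$

Since $\psi$ is $1.02$-Lipschitz and balanced, concentration gives $|\mathbb E\psi|\le C\sqrt{\log(1/\gamma)}$.

On a Gaussian arc, $x'(t)$ is independent of $x(t)$ and has covariance $(\pi/2)^2I$. Hence

$$\mathbb E\int_0^1\Big|\frac{d}{dt}p_i(x(t))\Big|\,dt\le2.$$

For a sufficiently large $T=C\sqrt{\log(1/\gamma)}\ge1$, the following event therefore has probability at least $1/2$: $|\psi|\le T$ at both endpoints, and $|p_i|\le T$ on the entire arc.

Fix $\epsilon\in\{-1,1\}$. Shift the two endpoints by $4T(a+\epsilon a')$ and $4T(-a+\epsilon a')$. At angle $\theta=\pi t/2$, the arc moves by

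$$4T\big((\cos\theta-\sin\theta)a+\epsilon(\cos\theta+\sin\theta)a'\big),$$

a vector of norm at most $20T$. The gradient bounds show that $\epsilon p_i$ increases everywhere by at least $3.6T$. They also show that $\psi$ increases by at least $3.6T$ at the first endpoint and decreases by at least $3.6T$ at the second.

The shifted arc thus crosses $\varphi$, while gate $i$ has the constant value selected by $\epsilon$. By (10), each of these two events has probability at least $\frac14e^{-512T^2}\ge\gamma^{C_2}$. This proves Assumption 4.3(b). ∎
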